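\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Finite Support for the AWGN Channel under a Causally Known Two-Valued Amplitude Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an AWGN channel whose amplitude constraint is an i.i.d.\ process with two values, known causally to the transmitter and unknown to the receiver. Ozel and Ulukus stated that the optimal distribution of Shannon strategies for this channel has finite support. Their outline of a proof uses analytic continuation in two complex variables and cannot be completed as written. We give a short and complete proof that uses analytic functions of one variable and Pr\'ekopa's theorem on log-concave functions. It covers every optimal distribution, any two amplitudes, including zero, and any positive state probabilities. Constraints with three or more values are not treated.
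\end{abstract}

\section{Introduction}
We consider a transmitter that harvests energy and cannot store it. It communicates over the channel
\begin{align}
Y_k=X_k+N_k,\qquad |X_k|\le A_k,
\end{align}
where the $N_k$ are i.i.d.\ standard Gaussian. The amplitude constraints $A_k$ are i.i.d., independent of the noise, and equal to $a_j\ge0$ with probability $p_j>0$, $j=1,2$. The transmitter learns $A_k$ just before choosing $X_k$, and the receiver never learns it. By Shannon's theorem \cite{Shannon}, the capacity is the maximum of $I(T;Y)$ over random pairs $T=(T_1,T_2)$, where $T_j\in[-a_j,a_j]$ is the symbol sent in state $j$.

For a constant amplitude constraint, Smith \cite{Smith} proved that the optimal input has finite support. Other noise distributions are treated in \cite{Tchamkerten}, and the number of mass points is bounded in \cite{Dytso}. Inputs of higher dimension behave differently. In \cite{Shamai}, the optimal support consists of circles, and \cite{Sommerfeld} warns against carrying the identity theorem over to several variables. Curves of critical points are also the obstacle in proving that a finite Gaussian mixture has finitely many modes; see \cite{Amendola}, \cite{Okuno}, and the work of Wang on which \cite{Okuno} builds. Those results do not apply here, since our output density is not known in advance to be a finite mixture.

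Ozel and Ulukus introduced the present problem in \cite{OU}. Their main theorem \cite[Theorem 2]{OU}, formulated for two amplitude values, says that the optimal $T$ has finite support. They outline an extension of Smith's argument and defer the proofs to a manuscript in preparation. Two steps of the outline fail, as we explain in Section~\ref{tv}. The later survey \cite[Section II-B]{Survey} reports that the support has Lebesgue measure zero, and describes its finiteness as an experimental observation. We know of no complete earlier proof.

In this paper, we prove that theorem for all $a_1,a_2\ge0$, all $p_1,p_2>0$ and every optimal distribution. The proof has two parts:
\begin{enumerate}
\item the gradient of the mutual information density is expressed through two functions of one variable, one of which is explicit and has at most one positive critical point, and
\item an elementary extremal argument shows that this property excludes curves of stationary points.
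\end{enumerate}
It dispenses with strict concavity, uniqueness, weak derivatives, several complex variables and deconvolution. Beyond textbook analysis, it uses only Pr\'ekopa's theorem \cite{Prekopa}. It is remarked in \cite{OU}, without proof, that the analysis extends to any finite number of amplitude values. We do not prove that extension.

\section{Static and Time-Varying Constraints}
Logarithms are natural, $\varphi$ is the density of a standard Gaussian $N$, and \emph{analytic} means real analytic.

\subsection{The Channel with a Static Constraint}
Let $|X|\le b$, with $X$ independent of $N$. The density of $X+N$ is $r(y)=\varphi(y)\,\E[e^{Xy-X^2/2}]$, so
\begin{align}\label{bound}
e^{-b|y|-b^2/2}\le r(y)/\varphi(y)\le e^{b|y|}.
\end{align}
Put $m(y)=\E[X\mid X+N=y]$. Differentiating the formula for $r$ gives the classical identities (see, e.g., \cite{Hatsell})
\begin{align}
(\log r)'(y)&=m(y)-y,\label{mean}\\
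m'(y)&=\mathrm{Var}(X\mid X+N=y).\label{var}
\end{align}
Thus $|m|\le b$ and $0\le m'\le b^2$, and $m'>0$ everywhere unless $X$ is constant. Every output density below has the form of $r$. These bounds justify all limits and derivatives taken under integrals over $y$, and show that the boundary terms vanish when we integrate by parts.

\subsection{The Channel with a Time-Varying Constraint}\label{tv}
Let $\mathcal T=[-a_1,a_1]\times[-a_2,a_2]$. For $t\in\R^2$ and a probability distribution $F$ on $\mathcal T$, define
\begin{align}
f_t(y)&=p_1\varphi(y-t_1)+p_2\varphi(y-t_2),\\
f_F(y)&=\int f_t(y)\,dF(t).
\end{align}
With $D$ denoting relative entropy, the capacity is
\begin{align}\label{cap}
C=\max_F I_F,\qquad I_F=\int D(f_t\|f_F)\,dF(t).
\end{align}
In terms of differential entropy, $I_F=h(f_F)-\int h(f_t)\,dF$, which is weakly continuous by (\ref{bound}). Since $\mathcal T$ is compact, the maximum is attained. We fix any maximizer $F^*$, with support $\mathcal S_{F^*}$ and output density $q=f_{F^*}$. Its mutual information density is
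\begin{align}
i(t)=D(f_t\|q),\qquad t\in\R^2 .
\end{align}

The outline in \cite{OU} asserts that $i$ extends holomorphically to $\mathbb C^2$, and infers that $i\equiv C$ if $\mathcal S_{F^*}$ is infinite. The inference is not valid, because a nonzero entire function such as $z_1^2+z_2^2-1$ can vanish on an infinite compact subset of $\R^2$. The extension does not exist either: by (\ref{g1}) and Lemma~\ref{K}(b) below, $i$ is not analytic at any point with $t_1=t_2$.

\section{Finite Support with Causal Information at the Transmitter}
We start from the standard optimality condition (cf.\ \cite{Smith} and \cite[Theorem 1]{OU}), of which we need only the necessary half. For $t\in\mathcal T$ and $0<\epsilon<1$, let $F=(1-\epsilon)F^*+\epsilon\delta_t$. Then
\begin{align}
C\ge I_F=(1-\epsilon)\bigl(C+D(q\|f_F)\bigr)+\epsilon D(f_t\|f_F).
\end{align}
Hence $D(f_t\|f_F)\le C$, and letting $\epsilon\to0$ gives $i(t)\le C$. Since $i$ is continuous and $\int i\,dF^*=C$, equality holds on $\mathcal S_{F^*}$. This proves the following.
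\begin{theorem}\label{kkt}
Every point of $\mathcal S_{F^*}$ maximizes $i$ over $\mathcal T$.
\end{theorem}

\subsection{The Gradient of the Mutual Information Density}
Let $X$ be the transmitted symbol when $T\sim F^*$, so that $X+N$ has density $q$. Let $m$ be its conditional mean as in (\ref{mean}), and put
\begin{align}
G(x)=x-\int\varphi(y-x)\,m(y)\,dy .
\end{align}
The Gaussian convolution of a bounded function is entire, so $G$ is analytic on $\R$. If $X$ is constant, then $F^*$ is a point mass, because $p_1,p_2>0$, and its support is finite. We therefore assume that $X$ is not constant. By (\ref{var}), for all $x\in\R$,
\begin{align}\label{G}
|G(x)-x|\le\max(a_1,a_2),\qquad G'(x)<1 .
\end{align}

The conditional mean that corresponds to $f_t$ is $m_t(y)=\sum_j p_jt_j\varphi(y-t_j)/f_t(y)$. Using $\int f_t=1$, an integration by parts and (\ref{mean}), we get
\begin{align}
\frac{\partial i}{\partial t_j}
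&=-p_j\int\varphi'(y-t_j)\log\frac{f_t(y)}{q(y)}\,dy\nonumber\\
&=p_j\int\varphi(y-t_j)\bigl(m_t(y)-m(y)\bigr)\,dy .
\end{align}
Write $d=t_1-t_2$. Then
\begin{align*}
m_t(y)=t_1-\frac{p_2d\,\varphi(y-t_2)}{f_t(y)}
=t_2+\frac{p_1d\,\varphi(y-t_1)}{f_t(y)},
\end{align*}
and therefore
\begin{align}
\partial i/\partial t_1&=p_1\bigl(G(t_1)-p_2K(d)\bigr),\label{g1}\\
\partial i/\partial t_2&=p_2\bigl(G(t_2)+p_1K(d)\bigr),\label{g2}
\end{align}
where $K(d)=d\int\varphi(y-t_1)\varphi(y-t_2)/f_t(y)\,dy$. Centering $y$ at $(t_1+t_2)/2$ shows that $K$ depends on $t$ only through $d$:
\begin{align}
K(d)&=d\,e^{-d^2/8}\,\E[S(dN)],\label{Kdef}\\
S(u)&=\bigl(p_1e^{u/2}+p_2e^{-u/2}\bigr)^{-1}.
\end{align}
The function $S$ is a multiple of a translate of $1/\cosh(u/2)$, so it is integrable, and it and each of its derivatives are bounded. Hence $K$ is smooth, odd and bounded, and $K'(0)=S(0)=1$.

Up to a constant factor, $K(d)/d$ is the minimum mean-square error of a binary input in Gaussian noise. Its analyticity for $d\ne0$ and, when $p_1=p_2$, its failure to be analytic at $0$ were noted by Guo, Wu, Shamai and Verd\'u \cite[Section III-B]{Guo}. We prove what we need directly.

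\begin{lemma}\label{K}
(a) $K$ is analytic on $\R\setminus\{0\}$, and $K'$ has at most one zero in $(0,\infty)$.

(b) The Taylor series of $K$ at $0$ has radius of convergence zero. If $\Phi$ is analytic on $\R$, then $K=\Phi$ has finitely many solutions in each bounded interval.
\end{lemma}

\begin{IEEEproof}
(a) For $v>0$, (\ref{Kdef}) reads
\begin{align}
K(\sqrt v)=\frac1{\sqrt{2\pi}}\int\exp\Bigl(-\frac v8-\frac{u^2}{2v}\Bigr)S(u)\,du .
\end{align}
The right side is holomorphic for $\mathrm{Re}\,v>0$. As $K$ is odd, this gives analyticity.

Pr\'ekopa's theorem \cite{Prekopa} states that if $\Psi\ge0$ is log-concave on $\R^2$, then $v\mapsto\int\Psi(u,v)\,du$ is log-concave. Our integrand, extended by zero to $v\le0$, is log-concave, because $u^2/v$ is jointly convex for $v>0$ and $-\log S$ is convex. Thus $\log K(\sqrt v)$ is concave and analytic on $(0,\infty)$. If its derivative had two zeros, it would vanish between them, and hence everywhere. This is impossible, since $K(\sqrt v)\to0$ as $v\to0$.

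(b) The coefficient of $d^{2n}$ in the Taylor series of $\E[S(dN)]$ is $S^{(2n)}(0)/(2^nn!)$. If the series of $K$ had positive radius, so would this one, and $|S^{(2n)}(0)|\le c^{n+1}n!$ for some $c$. Then
\begin{align*}
S(u)+S(-u)=2\sum_{n\ge0}\frac{S^{(2n)}(0)}{(2n)!}\,u^{2n}
\end{align*}
would be entire. However, $S(u)$ has its poles where $e^u=-p_2/p_1$, and $S(-u)$ has its poles where $e^u=-p_1/p_2$. They do not cancel: the two sets are disjoint if $p_1\ne p_2$, and the two functions are equal if $p_1=p_2$. So the radius is zero.

Now suppose that the solutions of $K=\Phi$ have an accumulation point. If it is nonzero, then $K=\Phi$ on the whole positive or negative half-line, by (a). So in every case the solutions accumulate at $0$. By Taylor's theorem, all derivatives of the smooth function $K-\Phi$ then vanish at $0$. This gives $K$ the convergent Taylor series of $\Phi$, a contradiction.
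\end{IEEEproof}

\subsection{Excluding Curves of Stationary Points}
The next lemma takes the place of the identity theorem in two variables. Its first step is an elementary case of the Newton--Puiseux parametrization of a plane curve.

\begin{lemma}\label{curve}
Let $G_1,G_2$ be nonconstant analytic functions on $\R$. Let $K$ be analytic on $(0,\infty)$, and let $K'$ have at most one zero there. If the set
\begin{align*}
Z=\{t\in\R^2: t_1>t_2,\ G_1(t_1)=G_2(t_2)=K(t_1-t_2)\}
\end{align*}
is compact, then it is finite.
\end{lemma}

\begin{IEEEproof}
A \emph{rising} (\emph{falling}) \emph{arc} is the graph of a continuous, strictly increasing (decreasing) function on a nonempty open interval.

\emph{Step 1: the local form of $Z$.} Let $z\in Z$ and $w=K(z_1-z_2)$. Let $k_j\ge1$ be the order of the zero of $G_j-w$ at $z_j$. Extracting a root, we can write
\begin{align*}
G_j(t_j)-w=\pm\xi_j^{k_j},
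\end{align*}
where $\xi_j=\xi_j(t_j)$ is an analytic local coordinate with $\xi_j(z_j)=0$ and $\xi_j'>0$. Choose coprime $n_1,n_2\ge1$ with $k_1n_1=k_2n_2$. A point of $Z$ near $z$ satisfies $|\xi_1|^{k_1}=|\xi_2|^{k_2}$, so it lies on one of the four curves
\begin{align}
(\xi_1,\xi_2)=(\pm s^{n_1},\pm s^{n_2}),\qquad |s|<\delta .
\end{align}
On each curve, the equations defining $Z$ are analytic in $s$. For small $\delta$, each curve therefore either lies in $Z$ or meets $Z$ only at $z$. Call the curves that lie in $Z$ the \emph{branches} at $z$. Near $z$, the set $Z$ consists of $z$ and these branches. Each half of a branch, $s>0$ or $s<0$, is a rising or a falling arc.

\emph{Step 2: if $Z$ is infinite, it contains a falling arc.} The accumulation points of $Z$ form a nonempty compact subset of $Z$. Choose one, $z$, with $z_1$ as large as possible. There is a branch at $z$, and all its points are accumulation points of $Z$, so $\xi_1\le0$ along it. Hence $n_1$ is even, and so $n_2$ is odd. On one half of this branch we then have $\xi_1<0<\xi_2$, and that half is falling.

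\emph{Step 3: $Z$ contains no falling arc.} Suppose otherwise, and let $Z_-\subseteq Z$ be the closure of the union of all falling arcs in $Z$. The function $t_1-t_2$ is strictly monotone along a falling arc, so its maximum and minimum on the compact set $Z_-$ differ. At least one of these two values is not a zero of $K'$. Let $z\in Z_-$ attain that value.

Every neighborhood of $z$ contains a falling arc of $Z$. Such an arc meets each rising arc at most once, so it cannot be covered by $z$ and finitely many rising arcs. Hence some branch at $z$ has a falling half. On this half, $t_1-z_1$ and $t_2-z_2$ have opposite signs, so for $j=1,2$,
\begin{align}
\frac{|G_j(t_j)-w|}{|t_j-z_j|}\ge\frac{|K(t_1-t_2)-w|}{|(t_1-t_2)-(z_1-z_2)|}.
\end{align}
Letting $t\to z$ gives $|G_j'(z_j)|\ge|K'(z_1-z_2)|>0$. Thus $k_1=k_2=1$ and $n_1=n_2=1$. The whole branch is then $\xi_2=-\xi_1$, a falling arc that passes through $z$. It lies in $Z_-$, and $t_1-t_2$ takes values on both sides of $z_1-z_2$ along it. This contradicts the choice of $z$.

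Steps 2 and 3 show that $Z$ is finite.
\end{IEEEproof}

\subsection{Finiteness of $\mathcal S_{F^*}$}
Let $t\in\mathcal S_{F^*}$. By Theorem~\ref{kkt}, $\partial i/\partial t_j=0$ whenever $|t_j|<a_j$. At most four points have $|t_j|=a_j$ for both $j$. The others fall into three cases.

\emph{Case 1: $|t_j|=a_j$ for exactly one $j$.} If $t_1=\pm a_1$, then (\ref{g2}) gives $K(d)=-G(t_1-d)/p_1$. If $t_2=\pm a_2$, then (\ref{g1}) gives $K(d)=G(t_2+d)/p_2$. On each side of $\mathcal T$, Lemma~\ref{K}(b) leaves finitely many values of $d$, and hence finitely many points.

In the remaining cases, $|t_j|<a_j$ for both $j$, and so
\begin{align}\label{crit}
G(t_1)=p_2K(d),\qquad G(t_2)=-p_1K(d).
\end{align}

\emph{Case 2: $d=0$.} Here $G(t_1)=0$. The function $G$ is analytic, and nonconstant by (\ref{G}), so it has finitely many zeros in $[-a_1,a_1]$.

\emph{Case 3: $d\ne0$.} Since the labels of the two states can be exchanged, it suffices to treat $d>0$. The solutions of (\ref{crit}) in $\R^2$ with $d>0$ form the set $Z$ of Lemma~\ref{curve}, with $G_1=G/p_2$ and $G_2=-G/p_1$. This set is bounded, because $K$ and $G(x)-x$ are bounded. By continuity, it is closed unless it accumulates at some point $(x,x)$. But (\ref{crit}) implies
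\begin{align}
\frac{G(t_1)-G(t_2)}{t_1-t_2}=\frac{K(d)}{d},
\end{align}
so such a point would have $G'(x)=K'(0)=1$, contrary to (\ref{G}). Hence $Z$ is compact. By Lemmas~\ref{K}(a) and~\ref{curve}, it is finite.

We have proved the main theorem.
\begin{theorem}\label{main}
Let the amplitude constraint take the values $a_1,a_2\ge0$ with probabilities $p_1,p_2>0$, where $p_1+p_2=1$. Then the maximum in (\ref{cap}) is attained, and every maximizer $F^*$ has finite support.
\end{theorem}

The assumption $p_j>0$ only says that both states occur. A state of probability zero would leave its coordinate of $T$ arbitrary, and deleting that state gives Smith's channel.

\section{The On-Off Case}
The on-off arrivals studied in \cite{OU} have $a_1=0$ and $a_2=\sqrt E$. Only Case 1 then occurs, so neither Lemma~\ref{curve} nor Pr\'ekopa's theorem is needed. Since $K$ is odd, each mass point of $T_2$ other than $\pm\sqrt E$ solves
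\begin{align}
G(t_2)=p_1K(t_2),
\end{align}
and Lemma~\ref{K}(b) finishes the proof. Although this problem is one-dimensional, Smith's use of the identity theorem does not settle it, because $i(0,t_2)$ is not analytic at $t_2=0$. It is the divergence of the Taylor series of $K$ that keeps mass points from accumulating there.

\section{Conclusion}
For the AWGN channel with a two-valued i.i.d.\ amplitude constraint known causally to the transmitter, we proved that every optimal distribution of Shannon strategies has finite support. The unknown output density enters only through the analyticity of $G$ and the two bounds in (\ref{G}). The rest follows from properties of the explicit function $K$. With three or more amplitude values, the interaction between the coordinates depends on several differences, and Lemma~\ref{curve} no longer applies. To our knowledge, finiteness in that setting remains open.

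\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, pp.~289--293, 1958.

\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, pp.~203--219, 1971.

\bibitem{Tchamkerten} A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{Dytso} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' arXiv:1901.03264, 2019.

\bibitem{Shamai} S.~Shamai and I.~Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~1060--1071, 1995.

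\bibitem{Sommerfeld} J.~Sommerfeld, I.~Bjelakovi\'c, and H.~Boche, ``On the boundedness of the support of optimal input measures for Rayleigh fading channels,'' arXiv:0801.2034, 2008.

\bibitem{Amendola} C.~Am\'endola and J.~I. Rodriguez, ``A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite,'' arXiv:2608.28558, 2026.

\bibitem{Okuno} A.~Okuno, ``Unconditional finiteness of the number of critical points of Gaussian mixture densities,'' arXiv:2608.30334, 2026.

\bibitem{OU} O.~Ozel and S.~Ulukus, ``AWGN channel under time-varying amplitude constraints with causal information at the transmitter,'' arXiv:1112.0296, 2011.

\bibitem{Survey} S.~Ulukus, A.~Yener, E.~Erkip, O.~Simeone, M.~Zorzi, P.~Grover, and K.~Huang, ``Energy harvesting wireless communications: A review of recent advances,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~33, no.~3, 2015, arXiv:1501.06026.

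\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\bibitem{Hatsell} C.~Hatsell and L.~Nolte, ``Some geometric properties of the likelihood ratio,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~5, pp.~616--618, 1971.

\bibitem{Guo} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011, arXiv:1004.3332.
\end{thebibliography}

\end{document}
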